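# Full Appropriation in the Jungle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether coercion must distort occupational choice in the jungle economy of Carbajal, Gallardo and Martinelli (2026), where a random hierarchy allocates goods after occupations are chosen. Suppose first that valuations are strictly concave and satiable, trade sets do not bind, and potential occupations can place the satiation point anywhere. A quadratic scaling condition is sufficient, and with three or more individuals necessary, for the jungle to make first-best occupations an equilibrium for all occupational menus and costs. With differentiable valuations, the market never has this property. In a smooth class of economies where occupations set output and shift marginal valuations, every ex post efficient, strategy-proof institution without money that has the property is a jungle. One exists exactly when valuations are quadratic with proportional Hessians, and with one commodity strategy-proofness need not be assumed. Finally, we allow trade sets to bind, assuming one commodity, fixed trade sets, and jointly strictly concave valuations in which occupations shift marginal values. Every lottery over hierarchies then has a unique occupational equilibrium, and for a suitable lottery it is first best. These results concern occupations: the jungle still loses surplus through the risk it imposes.

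## 1 Introduction

This paper asks whether allocation by force can give individuals the right incentives to choose what to do. We work in the model of Carbajal, Gallardo and Martinelli (2026), henceforth CGM. Individuals first choose occupations. Goods are then allocated either by prices, in *the market*, or by a randomly drawn hierarchy with no monetary compensation, in *the jungle*.

CGM divide the loss of an institution into two parts. The *trade wedge* is the surplus lost at given occupations, and the *occupational wedge* is the surplus lost because the wrong occupations are chosen. The market has no trade wedge, and under perfect competition it has no occupational wedge either. CGM give conditions for the jungle's trade wedge to be positive, but they do not investigate its occupational wedge. One might expect it to be large, since whatever an individual produces can be taken from her.

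A simple calculation suggests otherwise. Each of $n$ individuals produces a good and values consumption $x$ at $-(1-x)^2/2$. Total output falls short of $n$ by a small amount $D$, so the market price is $D/n$. In the jungle, the weakest individual bears the whole shortage. An extra unit of output helps its producer only if she turns out to be the weakest, which has probability $1/n$. In that event, however, the unit is worth $D$ to her. Her expected return is $D/n$, exactly the social value of the unit.

We say that an institution *supports first-best occupations* if surplus-maximizing occupations form an equilibrium whatever the occupational menus and costs. We obtain three main results. The first two assume strictly concave, satiable valuations, trade sets that do not bind, and a rich set of potential occupations.

First, the jungle supports first-best occupations if losses from missing one's preferred trade obey a quadratic scaling condition (Theorem 1). With at least three individuals, the condition is also necessary. Under it, each individual's expected payoff moves one for one with maximal surplus as she changes occupation. This is the *full appropriation* that Makowski and Ostroy (1995) identify with perfect competition. It holds here without prices, property rights or large numbers.

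Second, we show that the jungle is singled out by this property (Theorem 2). Consider smooth economies in which occupations determine output and shift marginal valuations. Among all institutions that use no money, require ex post efficiency, strategy-proofness and support of first-best occupations. These requirements force valuations to be quadratic with proportional Hessians, and they force the institution to be a jungle. With one commodity, strategy-proofness is redundant.

Third, we prove two welfare theorems for a jungle whose trade sets may bind (Theorem 3). There is one commodity, trade sets are fixed, and valuations are jointly strictly concave, with occupations shifting marginal values. They need not be quadratic. Every lottery over hierarchies has exactly one occupational equilibrium. Its occupations and *expected* trades are jointly Pareto optimal, and every Pareto optimum arises from some lottery.

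Piccione and Rubinstein (2007) establish welfare theorems for a jungle without occupational choice. The link between marginal rewards and efficient investment is due to the literature on mechanisms with money; see Makowski and Ostroy (1987, 1995), Rogerson (1992), and Hatfield, Kojima and Kominers (2019). It is also known that risk can stand in for a payment. Rasmusen (1987) uses a randomly chosen scapegoat to overcome the budget-balance problem of Holmström (1982) in risk-averse teams, and variance plays the role of a transfer in Kováč and Mylovanov (2009). In those papers the lottery is designed to provide incentives. We show when coercion by itself produces exactly the required risk, and when nothing else does. The closest characterization we know is that of Bade (2015), who singles out serial dictatorship in house allocation with costly information acquisition. Her criterion is ex ante Pareto optimality, whereas our benchmark is the occupational profile that would be best if money were available.

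Section 2 presents the model. Section 3 studies occupational incentives in the jungle, and Section 4 compares the jungle with other institutions that use no money. Section 5 treats binding trade sets and the choice of the distribution of power.

## 2 Setting

There are $n\ge2$ individuals and $L$ commodities. Individual $i$ chooses an occupation $\theta_i$ from a menu $\Theta_i$ and values a net trade $z_i\in Z_i\subseteq\mathbb R^L$ at $v_i(z_i,\theta_i)$, in units of money. A trade profile is *feasible* if $z_i\in Z_i$ for all $i$ and $\sum_i z_i=0$. Let $g(\theta)$ be the maximum of $\sum_i v_i(z_i,\theta_i)$ over feasible profiles. The market attains $g(\theta)$ at every occupational profile $\theta$. We call $\theta$ *first best* if it maximizes $g$. As in CGM, Pareto efficiency of a trade profile is evaluated at fixed occupations and without transfers.

In the jungle, a hierarchy ranks the individuals. Each in turn maximizes her valuation over the feasible profiles that preserve the payoffs of those above her. A *distribution of power* is a lottery over hierarchies, drawn after occupations are chosen and independently of them. CGM use the uniform lottery and note that most of their results allow any fixed one. We write $\rho_i$ for the probability that $i$ is ranked last. An *occupational equilibrium* is a pure Nash equilibrium in occupations, with expected payoffs $\bar\pi_i(\theta)$.

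To ask whether an institution works for all menus and costs, we separate these from the other primitives. The next assumption is maintained through Section 4.

**Assumption 1.** *Each individual $i$ has a convex set $T_i$ of potential occupations in a Euclidean space and a continuous gross valuation $u_i\colon\mathbb R^L\times T_i\to\mathbb R$ such that:*

*(a) $u_i(\cdot,\theta_i)$ is strictly concave and attains its maximum $S_i(\theta_i)$ at a satiation trade $s_i(\theta_i)$;*

*(b) $s_i$ maps $T_i$ onto $\mathbb R^L$.*

A *society* consists of nonempty, compact, convex menus $\Theta_i\subseteq T_i$ and continuous costs $c_i\colon\Theta_i\to\mathbb R$, with $v_i(z,\theta_i)=u_i(z,\theta_i)-c_i(\theta_i)$. Until Section 5, trade sets do not bind, and we write $Z_i=\mathbb R^L$.

It is convenient to describe a trade by its *shortfall* $d_i=s_i(\theta_i)-z_i$. Define individual $i$'s *loss* and the *aggregate shortfall* by

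$$
\ell_i(d,\theta_i)=S_i(\theta_i)-u_i\big(s_i(\theta_i)-d,\theta_i\big),\qquad D(\theta)=\sum_i s_i(\theta_i).
$$

We omit the occupations when they are fixed. Each loss is strictly convex, zero at the origin and positive elsewhere. Feasibility means $\sum_i d_i=D$, and resources are plentiful in the sense of CGM exactly when $D=0$. The *least total loss* is

$$
\Lambda(\theta)=\min\Big\{\sum_i\ell_i(d_i,\theta_i):\sum_i d_i=D(\theta)\Big\},
$$

so that

$$
g(\theta)=\sum_i\big[S_i(\theta_i)-c_i(\theta_i)\big]-\Lambda(\theta). \tag{1}
$$

The map $s_i$ is continuous, being the unique maximizer of a jointly continuous function that is concave in $z$. On a compact menu, convexity then gives some $m>0$ with $\ell_i(d,\theta_i)\ge m\|d\|$ whenever $\|d\|\ge1$. Hence $\Lambda$ is attained and continuous.

The profile with *scapegoat* $i$ has $d_i=D$ and $d_j=0$ for all $j\ne i$.

**Lemma 1.** *Fix an occupational profile.*

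*(a) Under any hierarchy, the jungle makes the weakest individual the scapegoat, and this profile is Pareto efficient.*

*(b) If $D\ne0$, every Pareto efficient profile satisfies $\sum_i\ell_i(d_i)/\ell_i(D)\le1$, with equality if and only if it has a scapegoat.*

*Proof.* (a) The weakest individual can absorb any trade, so all the others obtain their satiation trades. Any different feasible profile harms one of them.

(b) Let $\tau_i=\ell_i(d_i)/\ell_i(D)$ and $\tau=\sum_i\tau_i$, and suppose $\tau\ge1$. The shortfalls $d_i'=(\tau_i/\tau)D$ are feasible, and

$$
\ell_i(d_i')\le\frac{\tau_i}{\tau}\,\ell_i(D)\le\ell_i(d_i).
$$

The first inequality is strict if $0<\tau_i<\tau$. The second is strict if $\tau>1$ and $\tau_i>0$. Efficiency therefore requires that $\tau=1$ and that only one $\tau_i$ be positive, so the profile has a scapegoat. Conversely, a scapegoat profile has $\tau=1$. ∎

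By part (b), the efficient trades of a given society are uniformly bounded. We can therefore replace each $Z_i$ by a large ball without changing the jungle, the market or the efficient profiles. This gives compact, strictly convex trade sets, as in CGM.

**Definition 1.** A *moneyless institution* assigns to each $\theta\in\prod_iT_i$ a lottery, with bounded support, over feasible trade profiles. It may depend on the gross valuations, but not on menus or costs.

(a) It is *efficient* if each of its lotteries selects a Pareto efficient profile with probability one.

(b) It *supports first-best occupations* if, in every society, some first-best profile is an occupational equilibrium.

The jungle is an efficient moneyless institution. For any moneyless institution, let $\lambda_i(\theta)$ denote $i$'s expected loss. Then

$$
\bar\pi_i(\theta)=S_i(\theta_i)-c_i(\theta_i)-\lambda_i(\theta). \tag{2}
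$$

Part (a) of the next lemma is the familiar equivalence between efficient investment and marginal rewards, as in Hatfield, Kojima and Kominers (2019). The other parts use the absence of money.

**Lemma 2.** *Consider a moneyless institution.*

*(a) It supports first-best occupations if and only if $\lambda_i-\Lambda$ is independent of $\theta_i$ for every $i$. In that case every first-best profile is an equilibrium, in every society.*

*(b) If it supports first-best occupations, then $\lambda_i\ge\Lambda$ for every $i$.*

*(c) If it is efficient, it supports first-best occupations if and only if $\lambda_i=\Lambda$ for every $i$.*

*Proof.* (a) If $\lambda_i-\Lambda$ is independent of $\theta_i$, then so is $\bar\pi_i-g$, by (1) and (2). Every maximizer of $g$ is then an equilibrium.

Conversely, fix $\theta$, an alternative $\theta_i'$, and $\varepsilon>0$. Give each $j\ne i$ the menu $\{\theta_j\}$. Give $i$ the segment from $\theta_i$ to $\theta_i'$, with cost

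$$
c_i(\tau)=S_i(\tau)-\Lambda(\tau,\theta_{-i})+\varepsilon\|\tau-\theta_i\|.
$$

By (1), $\theta$ is the only first-best profile, so it is an equilibrium. Thus

$$
(\Lambda-\lambda_i)(\theta)\ge(\Lambda-\lambda_i)(\theta_i',\theta_{-i})-\varepsilon\|\theta_i'-\theta_i\|.
$$

Let $\varepsilon\to0$, and then exchange the roles of $\theta_i$ and $\theta_i'$.

(b)–(c) Suppose the institution supports first-best occupations. By Assumption 1(b), some $\theta_i'$ gives $D(\theta_i',\theta_{-i})=0$. At that profile $\Lambda=0$, so (a) yields

$$
\lambda_i(\theta)-\Lambda(\theta)=\lambda_i(\theta_i',\theta_{-i})\ge0.
$$

An efficient institution satiates everyone when $D=0$, so the right side is then zero. The converse in (c) follows from (a). ∎

Thus *each* individual must expect to bear at least the *whole* of society's unavoidable loss. The resulting trade wedge, $\sum_i\lambda_i-\Lambda$, is at least $(n-1)\Lambda$.

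The same argument recovers the known failure of full appropriation in a finite market. If valuations are differentiable in trades, the market price is unique. Market payoffs have the form (2), with $\lambda_i$ equal to $i$'s loss plus her payment. When $D=0$, the price and every $\lambda_i$ are zero. Supporting first-best occupations would therefore require $\lambda_i=\Lambda$ for all $i$. But payments cancel in the market, so $\sum_i\lambda_i=\Lambda$, a contradiction wherever $D\ne0$.

## 3 The Jungle

By Lemma 1(a), expected losses in the jungle are $\lambda_i=\rho_i\ell_i(D,\theta_i)$. We now determine when they equal $\Lambda$.

**Definition 2.** Losses satisfy *quadratic scaling* for the probabilities $(\rho_i)$ if every $\rho_i$ is positive and there is a function $f\colon\mathbb R^L\to\mathbb R$ such that, for all $i$, $\theta_i$ and $d$,

$$
\ell_i(d,\theta_i)=\frac{f(d)}{\rho_i}\qquad\text{and}\qquad f(\rho_i d)=\rho_i^2f(d).
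$$

The leading case is $\ell_i(d)=d^\top Hd/(2b_i)$, with $H$ positive definite and $\rho_i=b_i/\sum_jb_j$. Those who tolerate a shortfall better must be ranked last more often, and equal tolerances correspond to the uniform lottery of CGM. The function $f$ may also be the square of any strictly convex norm. If $f$ is twice differentiable at the origin, it is a quadratic form, since $f(d)=\rho_1^{-2k}f(\rho_1^kd)$ for every $k$. The definition places no restriction on how occupations affect $s_i$ and $S_i$.

**Theorem 1.** *Let Assumption 1 hold and fix a distribution of power.*

*(a) If losses satisfy quadratic scaling for $(\rho_i)$, the jungle supports first-best occupations. At every occupational profile,*

$$
\bar\pi_i(\theta)=g(\theta)-\sum_{j\ne i}\big[S_j(\theta_j)-c_j(\theta_j)\big], \tag{3}
$$

*expected trades equal market trades, and the trade wedge is $(n-1)\Lambda(\theta)$.*

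*(b) If $n\ge3$ and the jungle supports first-best occupations, then losses satisfy quadratic scaling for $(\rho_i)$.*

Part (b) uses the theorem of Choquet and Deny (1960): if $\mu$ is a probability measure on $\mathbb R$ and a bounded continuous function satisfies $\psi(x)=\int\psi(x+y)\,d\mu(y)$ for all $x$, then every point in the support of $\mu$ is a period of $\psi$. We apply it in the way it is used to characterize the normal distribution; see Ramachandran and Lau (1991).

*Proof.* (a) For any feasible shortfalls, scaling and convexity give

$$
\sum_i\ell_i(d_i)=\sum_i\rho_if(d_i/\rho_i)\ge f(D),
$$

with equality at $d_i=\rho_iD$. These are therefore the market shortfalls, and they are also the expected shortfalls in the jungle. Moreover, $\Lambda=f(D)=\rho_i\ell_i(D)=\lambda_i$. The remaining claims follow from (1), (2) and Lemma 2(c).

(b) By Lemma 2(c), $\rho_i\ell_i(D(\theta),\theta_i)=\Lambda(\theta)$ for all $i$ and $\theta$. In particular, every $\rho_i$ is positive. Given $i\ne j$, occupations $\theta_i,\theta_j$ and a vector $d$, we can choose a third individual's occupation so that $D=d$. Hence $\rho_i\ell_i(d,\theta_i)=\rho_j\ell_j(d,\theta_j)$. The common value depends only on $d$; call it $f(d)$. The definition of $\Lambda$ becomes

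$$
f(D)=\min\Big\{\sum_i f(d_i)/\rho_i:\sum_id_i=D\Big\}\qquad\text{for all }D\in\mathbb R^L.
$$

The conjugate $F(p)=\sup_d\,[p\cdot d-f(d)]$ therefore satisfies

$$
F(p)=\sum_iF(\rho_ip)/\rho_i. \tag{4}
$$

It is convex and nonnegative with $F(0)=0$, so it is nondecreasing along rays. It is finite near the origin, because $f$ grows at least linearly. Since each $\rho_i<1$, iterating (4) shows that $F$ is finite everywhere, and hence continuous.

Fix $p$ and let $\psi(x)=e^{-2x}F(e^xp)$. Equation (4) becomes

$$
\psi(x)=\sum_i\rho_i\,\psi(x+\ln\rho_i).
$$

We claim that $\psi$ is bounded. Put $A=\max_i|\ln\rho_i|$. For $x\ge x_0$, repeated substitution expresses $\psi(x)$ as an average of values of $\psi$ on $[x_0-A,x_0]$. Taking $x_0=0$ shows that $\psi$ is bounded on $[-A,\infty)$. Taking $x=0$ and any $x_0\le0$, and using the monotonicity of $F$ along the ray, gives

$$
\psi(0)\ \ge\ \min_{[x_0-A,\,x_0]}\psi\ \ge\ e^{-2A}\psi(x_0-A).
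$$

So $\psi$ is also bounded on $(-\infty,-A]$.

By the Choquet–Deny theorem, each $\ln\rho_i$ is a period of $\psi$. Thus $F(\rho_ip)=\rho_i^2F(p)$ for all $p$. Since $f$ is finite and convex, it is the conjugate of $F$, and

$$
f(\rho_id)=\sup_p\,\big[\rho_ip\cdot\rho_id-F(\rho_ip)\big]=\rho_i^2f(d).\qquad∎
$$

Equation (3) is the payoff formula of a Groves (1973) mechanism, although no payment is made. It says that $g$ is an exact potential for the occupational game. In particular, a pure equilibrium exists without the convexity of best replies assumed in CGM's Theorem 1. There may also be equilibria that are not first best.

The next example shows that this structure is already present in CGM's Example 3, and that it can reverse their welfare ranking.

**Example 1.** Two identical individuals choose $\theta_i\in[-1,1]$, power is uniform, and

$$
v_i(z,\theta_i)=3+(k+\theta_i)z_1+(k-\theta_i)z_2-\tfrac12\|z\|^2-\gamma\theta_i^2.
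$$

These are menus within the family of gross valuations $3+a\cdot z-\|z\|^2/2$, $a\in\mathbb R^2$, which satisfies quadratic scaling. We have $S_i=3+k^2+\theta_i^2$ and $\Lambda=2k^2+(\theta_1+\theta_2)^2/2$. Jungle and market payoffs are

$$
\bar\pi_i^{\mathcal J}=3-k^2+(1-\gamma)\theta_i^2-\tfrac12(\theta_1+\theta_2)^2,\qquad
\bar\pi_i^{\mathcal M}=3+\tfrac14(\theta_1-\theta_2)^2-\gamma\theta_i^2.
$$

CGM take $k=1$ and $\gamma=1/2$. Their jungle payoff, $2-\theta_i\theta_j-\theta_j^2/2$, differs from $g=6-\theta_i\theta_j$ by a term that $i$ does not control.

Now take $k=1/4$ and $\gamma=3/4$. Market payoffs are strictly concave in one's own occupation, with best reply $\theta_i=-\theta_j/2$. The only market equilibrium, even allowing mixed strategies, is $(0,0)$, and it pays $3$. The first-best profile $(1,-1)$ is a jungle equilibrium, and it pays each individual $51/16>3$.

Both individuals thus strictly prefer a jungle equilibrium to the only market equilibrium. In the market, specializing turns prices against the specialist, and the jungle has no such effect. The symmetry of the jungle equilibrium in CGM's Proposition 10(b) therefore cannot be dropped. ◇

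## 4 The Jungle and Other Institutions Compared

The jungle places the entire shortfall on one person. We now ask whether a milder institution could provide the same incentives without money.

### 4.1 Existence of Institutions with First-Best Incentives

**Proposition 1.** *Under Assumption 1, some efficient moneyless institution supports first-best occupations if and only if*

$$
\Lambda(\theta)\sum_i\frac1{\ell_i(D(\theta),\theta_i)}\le1\qquad\text{whenever }D(\theta)\ne0. \tag{5}
$$

*At any profile where equality holds, every such institution makes $i$ the scapegoat with probability $\Lambda/\ell_i(D)$.*

*Proof.* Such an institution has $\lambda_i=\Lambda$, by Lemma 2(c). Taking expectations in Lemma 1(b) gives (5). Equality requires a scapegoat with probability one, and $\lambda_i=\Lambda$ then determines the probabilities.

Conversely, assume (5). When $D=0$, satiate everyone. When $D\ne0$, let $d^\circ$ minimize $\max_i\ell_i(d_i)$ over feasible shortfalls, with value $m$. Clearly $0<m\le\Lambda$.

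Every minimizer gives every individual a loss of exactly $m$. Indeed, if $i$'s loss were smaller, a short step toward the profile with scapegoat $i$ would bring all losses below $m$. It follows that $d^\circ$ is Pareto efficient, because a dominating profile would be a minimizer with some loss below $m$.

Next let $M=\big(\sum_i1/\ell_i(D)\big)^{-1}$. Making $i$ the scapegoat with probability $M/\ell_i(D)$ gives everyone the expected loss $M$, and $M\ge\Lambda$ by (5). Some mixture of this lottery and $d^\circ$ gives everyone the expected loss $\Lambda$. Lemma 2(c) completes the proof. ∎

Condition (5) holds whenever $\ell_i(td)\le t^2\ell_i(d)$ for all $t\in[0,1]$, and so for all quadratic losses. To see this, use the shortfalls $t_iD$ with $t_i=M/\ell_i(D)$, which give $\Lambda\le\sum_it_i^2\ell_i(D)=M$. If all losses equal $\|d\|^r$ with $r>1$, the left side of (5) is $n^{2-r}$. The exponent two is thus the boundary between existence and nonexistence.

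**Corollary 1.** *Suppose losses satisfy quadratic scaling for $(\rho_i)$.*

*(a) The jungle that ranks $i$ last with probability $\rho_i$ is the only efficient moneyless institution that supports first-best occupations.*

*(b) At every occupational profile, every individual weakly prefers this jungle to any other moneyless institution that supports first-best occupations.*

*Proof.* The left side of (5) equals $\sum_i\rho_i=1$, so Proposition 1 gives (a). Part (b) follows from Lemma 2(b), since $\lambda_i=\Lambda$ in the jungle. ∎

### 4.2 A Characterization of the Jungle

Corollary 1 assumes quadratic scaling. We now derive it from the requirements on the institution, in a class of economies where an occupation determines an output $y_i$ and a shift $a_i$ in marginal valuations.

**Assumption 2.** *Potential occupations are the pairs $\theta_i=(y_i,a_i)\in\mathbb R^L\times\mathbb R^L$, and*

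$$
u_i(z,\theta_i)=a_i\cdot(z+y_i)-\varphi_i(z+y_i).
$$

*Each $\varphi_i$ is three times continuously differentiable, its Hessian is positive definite everywhere, and its gradient maps onto $\mathbb R^L$.*

This implies Assumption 1. An institution is *strategy-proof* if no individual, whatever her true occupation and the occupations reported by others, can raise her expected valuation by reporting a different one.

**Theorem 2.** *Let Assumption 2 hold. For an efficient moneyless institution, the following are equivalent.*

*(a) It supports first-best occupations and is strategy-proof.*

*(b) There are a positive definite matrix $H$ and positive probabilities $(\rho_i)$ such that $\nabla^2\varphi_i\equiv H/\rho_i$ for every $i$, and the institution is the jungle that ranks $i$ last with probability $\rho_i$.*

*If $L=1$, strategy-proofness can be omitted from (a).*

*Proof.* Suppose (b) holds. Losses satisfy quadratic scaling, so Theorem 1(a) applies. An individual who is not ranked last receives the satiation trade she reports, and the last individual's trade does not depend on her report. Hence the jungle is strategy-proof.

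For the converse, it suffices to show that the Hessians are constant and proportional to one another. Corollary 1(a) then identifies the institution.

*Preliminary Step.* Fix arbitrary points $x_1,\dots,x_n\in\mathbb R^L$ and set $a_i=\nabla\varphi_i(x_i)$. Then $s_i=x_i-y_i$, and

$$
\ell_i(d)=\varphi_i(x_i-d)-\varphi_i(x_i)+\nabla\varphi_i(x_i)\cdot d.
$$

By varying outputs, we can give $D$ any value without changing these loss functions. Write $H_i=\nabla^2\varphi_i(x_i)$, $B_i=H_i^{-1}$ and $B=\sum_iB_i$. Let $D=\varepsilon\eta$, where $\eta\ne0$ is fixed and $\varepsilon\downarrow0$, and put $p=B^{-1}\eta$.

Uniformly for $\delta$ in bounded sets,

$$
\ell_i(\varepsilon\delta)/\varepsilon^2\to\tfrac12\delta^\top H_i\delta,\qquad \nabla\ell_i(\varepsilon\delta)/\varepsilon\to H_i\delta.
$$

Efficient shortfalls satisfy $\ell_i(d_i)\le\ell_i(D)$, by Lemma 1(b), so they are uniformly $O(\varepsilon)$. The limiting problem of minimizing $\sum_i\delta_i^\top H_i\delta_i/2$ subject to $\sum_i\delta_i=\eta$ has the unique solution $\delta_i=B_ip$. Hence the shortfalls $d^*$ that attain $\Lambda$ satisfy

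$$
d_i^*/\varepsilon\to B_ip,\qquad \Lambda/\varepsilon^2\to\tfrac12\,\eta\cdot p. \tag{6}
$$

*One Commodity.* Let $b_i=1/\varphi_i''$. At the chosen points, put $r_i=b_i/B$ and $\gamma_i=b_i'/(3b_i)$. Taylor's theorem gives

$$
\ell_i(d)=\frac{d^2}{2b_i}\big(1+\gamma_id+o(d)\big).
$$

It follows that, as $D\to0$ from either side,

$$
\Lambda=\frac{D^2}{2B}\Big(1+D\sum_ir_i^2\gamma_i+o(D)\Big),\qquad
\sum_i\frac1{\ell_i(D)}=\frac{2B}{D^2}\Big(1-D\sum_ir_i\gamma_i+o(D)\Big).
$$

For the first expansion, the shortfalls $r_iD$ give the upper bound. For the lower bound, the quadratic terms sum to at least $D^2/(2B)$ at any feasible profile, and the cubic terms are evaluated at $d_i^*=r_iD+o(D)$, by (6).

The left side of (5) therefore equals $1-D\sum_ir_i(1-r_i)\gamma_i+o(D)$. Since (5) holds for both signs of $D$, the coefficient of $D$ vanishes. Equivalently,

$$
\sum_i b_i'(x_i)\sum_{j\ne i}b_j(x_j)=0\qquad\text{for all }(x_1,\dots,x_n).
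$$

Fixing every coordinate but $x_i$ yields a differential equation $b_i'=kb_i+k'$ with constant coefficients. If $k=0$, then $b_i$ is affine and positive on $\mathbb R$, hence constant. If $k\ne0$, then $b_i(x)=\alpha+\beta e^{kx}$, and positivity requires $\beta\ge0$. If $\beta$ were positive, $\varphi_i''=1/b_i$ would be integrable on a half-line, and $\varphi_i'$ would not map onto $\mathbb R$. Thus every $b_i$ is constant. This step did not use strategy-proofness.

*Several Commodities.* We first show that $\mathbb E\,d_i=d_i^*$ at every profile. Let $G=\sum_jS_j-\Lambda$ be maximal gross surplus, attained at the unique trade profile $z^*$. As a function of $a_i$, it is convex and, by the envelope theorem, differentiable with gradient $z_i^*+y_i$. By Lemma 2(c), a truthful individual's gross payoff is $G-\sum_{j\ne i}S_j$. An individual with occupation $(y_i,a_i')$ must not gain by reporting $(y_i,a_i)$, so

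$$
G(a_i')\ge G(a_i)+(a_i'-a_i)\cdot(\mathbb E\,z_i+y_i)\qquad\text{for all }a_i'.
$$

Thus $\mathbb E\,z_i+y_i$ is a subgradient of $G$, and $\mathbb E\,z_i=z_i^*$.

Next, at an efficient profile, any two nonzero gradients $\nabla\ell_i(d_i)$ and $\nabla\ell_j(d_j)$ point in the same direction. Otherwise a small transfer between $i$ and $j$ would lower both losses.

Now let $\varepsilon\downarrow0$. The random profiles $d/\varepsilon$ chosen by the institution are uniformly bounded, so along a subsequence they converge in distribution to some $\delta$ with $\sum_i\delta_i=\eta$. By (6) and $\lambda_i=\Lambda$,

$$
\mathbb E\,\delta_i=B_ip,\qquad \mathbb E\,[\delta_i^\top H_i\delta_i]=\eta\cdot p.
$$

Consequently,

$$
\sum_{j\ne i}\mathbb E\,[\delta_i^\top H_i\delta_j]=(B_ip)^\top H_i\eta-\eta\cdot p=0. \tag{7}
$$

The alignment of gradients passes to the limit. Almost surely, if $\delta_i$ and $\delta_j$ are both nonzero, then $H_i\delta_i$ is a positive multiple of $H_j\delta_j$, and so $\delta_i^\top H_i\delta_j>0$. Equation (7) therefore implies that, almost surely, only one $\delta_i$ is nonzero.

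It follows that $\delta_i\in\{0,\eta\}$, so $B_iB^{-1}\eta=\mathbb E\,\delta_i$ is a multiple of $\eta$. Since $\eta$ was arbitrary, $B_i$ is a multiple of $B$. Since the points $x_i$ were arbitrary, there is one matrix $H$ such that $\nabla^2\varphi_i(x)=k_i(x)H$ for all $i$ and $x$, with $k_i(x)$ a positive scalar.

Change coordinates linearly so that $H$ is the identity. The cross derivatives of $\varphi_i$ then vanish, so $k_i=\partial_l^2\varphi_i$ depends only on coordinate $l$. This holds for every $l$, and $L\ge2$. Hence $k_i$ is constant. ∎

With several commodities, strategy-proofness is needed. Quadratic losses with nonproportional Hessians satisfy (5), so Proposition 1 supplies an efficient institution that supports first-best occupations. By Theorem 2, every such institution can be manipulated.

Makowski and Ostroy (1987) connect Groves mechanisms that balance the budget with perfectly competitive markets. Theorem 2 is a counterpart for economies without money: on this domain, full appropriation, efficiency and truthful reporting lead to a random hierarchy.

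## 5 The Distribution of Power

So far, one distribution of power had to work for all costs, and one individual could absorb the whole shortfall. We now fix a society, let the distribution of power be chosen for it, and allow trade sets to bind. The following replaces Assumptions 1 and 2.

**Assumption 3.** *There is one commodity. Each $\Theta_i$ is a compact interval. Each $Z_i$ is a compact interval that contains zero and does not depend on occupations, and zero is interior to $\sum_iZ_i$. The valuation*

$$
v_i(z,\theta_i)=\theta_iz-\varphi_i(z)-c_i(\theta_i)
$$

*is continuous and strictly concave on $Z_i\times\Theta_i$.*

Let $s_i(\theta_i)$ now maximize $v_i(\cdot,\theta_i)$ on $Z_i$. Let $t_i(z)$ maximize $v_i(z,\cdot)$ on $\Theta_i$, and put $\sigma_i=s_i\circ t_i$. These functions are continuous, and they are nondecreasing because $v_i$ has increasing differences. Write $z_i^e(\theta)$ for $i$'s expected trade in the jungle.

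### 5.1 Local Equilibria and Best Replies

**Lemma 3.** *Fix a hierarchy. Let $z$ and $z'$ be the jungle allocations when the satiation trades are $s$ and $s'$.*

*(a) If $\sum_is_i\ge0$, then $z\le s$. If $\sum_is_i\le0$, then $z\ge s$.*

*(b) The allocation is continuous in $s$. Moreover, if $\sum_is_i'\ge\sum_is_i$, then*

$$
\sum_i(z_i'-z_i)^+\le\sum_i(s_i'-s_i)^+.
$$

*Proof.* Label individuals from strongest to weakest. If $z_i<s_i$, every weaker individual is at the bottom of her trade set, since otherwise $i$ could take more. Likewise, if $z_i>s_i$, every weaker individual is at the top of hers.

(a) If $z\ne s$, consider the first individual $m$ who is not satiated. If $z_m<s_m$, then $z\le s$ and $\sum_is_i>0$. If $z_m>s_m$, then $z\ge s$ and $\sum_is_i<0$.

(b) For each $k$, the sum $\sum_{i\ge k}z_i$ is the point of the interval $\sum_{i\ge k}Z_i$ nearest to $-\sum_{i<k}s_i$. This is clear if everyone before $k$ is satiated. Otherwise, say $z_m<s_m$ for the first unsatiated individual $m<k$. The sum is then the left endpoint of the interval, and it equals $-\sum_{i<k}z_i\ge-\sum_{i<k}s_i$. The case $z_m>s_m$ is symmetric. Continuity follows.

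Projection on an interval is nondecreasing and has Lipschitz constant one. Using $\sum_is_i'\ge\sum_is_i$, we obtain

$$
\sum_{i\ge k}(z_i'-z_i)\le\Big(-\sum_{i<k}(s_i'-s_i)\Big)^+\le\sum_{i\ge k}(s_i'-s_i)^+. \tag{8}
$$

Let $k$ be the first index with $z_k'-z_k>(s_k'-s_k)^+$. If there is none, the claim holds term by term. Otherwise, either $z_k<s_k$ or $z_k'>s_k'$. In both cases, our opening observation gives $z_i'\ge z_i$ for all $i>k$. The left side of (8) thus equals $\sum_{i\ge k}(z_i'-z_i)^+$. Adding the term-by-term inequalities for $i<k$ proves the claim. ∎

**Lemma 4.** *Fix a distribution of power.*

*(a) A profile $\theta$ is an occupational equilibrium if and only if $\theta_i=t_i(z_i^e(\theta))$ for every $i$. Every mixed equilibrium is pure.*

*(b) If $z<z'$, then $0\le\sigma_i(z')-\sigma_i(z)<z'-z$.*

*Proof.* (a) Under each hierarchy, $i$ chooses her trade from an interval that does not depend on her own occupation. Her payoff is a partial maximum of $v_i$, so it is strictly concave in $\theta_i$, as in CGM's Corollary 2. Strict concavity survives averaging over hierarchies and over others' occupations, so no one mixes.

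By the envelope theorem, $\bar\pi_i+c_i$ is differentiable in $\theta_i$, with derivative $z_i^e(\theta)$. The concave functions $\bar\pi_i(\cdot,\theta_{-i})$ and $v_i(z_i^e(\theta),\cdot)$ thus have the same one-sided derivatives at $\theta_i$. Hence $\theta_i$ maximizes one if and only if it maximizes the other.

(b) Let $\tau=t_i(z)$ and $\tau'=t_i(z')$. Only the strict inequality in the case $\tau<\tau'$ needs proof. The function $W(\theta_i)=\max_{x\in Z_i}v_i(x,\theta_i)$ is strictly concave, and $W+c_i$ has derivative $s_i$. Optimality of $\tau$ and $\tau'$ gives $z\le(c_i)'_+(\tau)$ and $z'\ge(c_i)'_-(\tau')$. Therefore

$$
\sigma_i(z)-z\ \ge\ W'_+(\tau)\ >\ W'_-(\tau')\ \ge\ \sigma_i(z')-z'.\qquad∎
$$

### 5.2 Welfare Theorems with Occupational Choice

A *plan* $(\theta,w)$ consists of an occupational profile and a feasible trade profile. It is *Pareto optimal* if no other plan gives every individual a weakly higher valuation and some individual a strictly higher one.

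**Theorem 3.** *Let Assumption 3 hold.*

*(a) For every distribution of power, the jungle has exactly one occupational equilibrium, even allowing mixed strategies.*

*(b) If $\theta$ is this equilibrium, the plan $(\theta,z^e(\theta))$ is Pareto optimal.*

*(c) Every Pareto optimal plan is obtained in this way from a lottery over at most $n$ hierarchies.*

*In particular, for some distribution of power the unique equilibrium is first best, and its expected trades are the market trades at those occupations.*

*Proof.* (a) The map $\theta\mapsto(t_i(z_i^e(\theta)))_i$ is continuous. Brouwer's theorem and Lemma 4(a) give an equilibrium.

Take two equilibria, with satiation trades $s,s'$ and expected trades $w,w'$. Label them so that $\sum_is_i'\ge\sum_is_i$. Lemma 4(a) gives $s_i=\sigma_i(w_i)$ and $s_i'=\sigma_i(w_i')$. Averaging Lemma 3(b) over hierarchies, and using convexity of the positive part, yields

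$$
\sum_i(w_i'-w_i)^+\le\sum_i\big(\sigma_i(w_i')-\sigma_i(w_i)\big)^+.
$$

If $w\ne w'$, then $w_i'>w_i$ for some $i$, because both profiles sum to zero. Lemma 4(b) then makes the right side strictly smaller than the left, a contradiction. Hence $w=w'$, and the occupations coincide by Lemma 4(a).

(b) The function $V_i(z)=\max_{\theta_i}v_i(z,\theta_i)$ is strictly concave. Let $\hat z_i$ be its maximizer. A plan $(\theta,w)$ is Pareto optimal if and only if $\theta_i=t_i(w_i)$ for all $i$ and either $w\le\hat z$ or $w\ge\hat z$. Indeed, if two individuals are on opposite sides of their peaks, a transfer helps both. If all are on the same side, any other feasible profile moves someone farther from her peak.

Since $\sigma_i(\hat z_i)=\hat z_i$, Lemma 4(b) shows that $\sigma_i(z)-z$ has the sign of $\hat z_i-z$. Pareto optimality is therefore equivalent to

$$
\theta_i=t_i(w_i)\ \text{ for all } i,\qquad\text{and either }\ w\le s(\theta)\ \text{ or }\ w\ge s(\theta). \tag{9}
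$$

At an equilibrium, $w=z^e(\theta)$ satisfies (9), by Lemmas 4(a) and 3(a).

(c) Let $(\theta,w)$ satisfy (9) with $w\le s(\theta)$; the other case is symmetric. Then $w$ belongs to the polytope

$$
P=\Big\{z:\ \min Z_i\le z_i\le s_i(\theta_i)\text{ for all }i,\ \ \sum_iz_i=0\Big\}.
$$

At a vertex of $P$, at most one coordinate lies strictly between its bounds. Given a vertex, rank the satiated individuals first, the exceptional individual next if there is one, and those at their lower bounds last. This hierarchy produces the vertex. The first group obtains its satiation trades, and the next individual takes everything the remaining ones can surrender.

Since $P$ has dimension at most $n-1$, Carathéodory's theorem expresses $w$ as an average of at most $n$ vertices. The corresponding lottery has $z^e(\theta)=w$, so $\theta$ is an equilibrium by Lemma 4(a).

Finally, the plan that maximizes $\sum_iv_i$ is Pareto optimal. It consists of the first-best occupations and the market trades at those occupations. ∎

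The description of Pareto optima by a common side of the peaks is standard for single-peaked preferences (Sprumont, 1991). The idea that the right expected quantity induces the right investment appears in the contract theory of Chung (1991) and Edlin and Reichelstein (1996), where quantities are enforced by a court and renegotiated with money. Here the distribution of power supplies those quantities. Part (a) also gives a class of economies in which the equilibrium of CGM's Corollary 2 is unique.

Part (b) concerns expected trades. Individuals actually face a lottery, and each is strictly worse off than in the associated plan whenever her trade varies with the hierarchy. Relative to that plan, risk is the jungle's only loss.

Our last example shows that the restriction to one commodity matters.

**Example 2.** Let $n=L=2$ and $\Theta_i=[0,2]^2$, with large balls as trade sets. Let

$$
v_i(z,\theta_i)=\theta_i\cdot z-\tfrac12z^\top H_iz-2\|\theta_i-(1,1)\|^2,
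$$

where $H_1=\operatorname{diag}(1,\tfrac12)$ and $H_2=\operatorname{diag}(\tfrac12,1)$. These valuations are jointly strictly concave. The first-order conditions show that the first-best plan has $\theta_1=\theta_2=(1,1)$ and no trade.

At these occupations, the satiation trades are $(1,2)$ and $(2,1)$. The gradient of individual 1's jungle payoff in her own occupation equals her expected trade,

$$
(1,2)-\rho_1(3,3),
$$

which is never zero. Thus no distribution of power makes the first-best occupations an equilibrium. Efficiency requires the individuals to share the two shortages in different proportions, while a lottery over hierarchies shares them in the same proportion. ◇
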